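# Optimal Leaf Ordering: Quadratic Time on Random Trees and Tight Dynamic Programming Bounds for Every Binary Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Optimal leaf ordering is a standard way to lay out a hierarchical clustering tree. A tree on $n$ genes can be built in quadratic time, but the usual ordering algorithm is cubic. Bar-Joseph *et al.* asked whether this gap can be closed.

**Results:** We define a shape parameter $\Phi(T)$, which lies between $(n-1)^2$ and $n^3$, and give an exact algorithm that orders any binary tree $T$ in $O(\Phi(T))$ time, for any similarity matrix. Its expected running time is $O(n^2)$ on random trees from the Yule model and from the uniform model, even if the similarities are chosen after the tree.

The algorithm is a pure dynamic program, that is, a circuit of max and plus gates. We prove that for every binary tree $T$, every such circuit has size $\Omega(\Phi(T))$. This determines the cost of every tree in that model up to an absolute constant, and the worst case is $\Theta(n^3)$. For unrestricted algorithms we show that the worst case is at least as hard as finding a maximum weight triangle in a graph with $\Theta(n)$ vertices.

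**Availability:** The algorithm is specified in Figure 1. The results are theoretical, and no implementation is reported.

## 1 Introduction

A binary clustering tree with $n$ leaves can be drawn in $2^{n-1}$ ways. Optimal leaf ordering selects the drawing in which the total similarity of neighboring leaves is largest. Bar-Joseph, Demaine, Gifford, Srebro, Hamel and Jaakkola [2] solved this problem in $O(n^3)$ time by dynamic programming. They observed that the clustering itself needs only $O(n^2)$ time, and left open the factor of $n$ between their algorithm and the size of its input.

In this paper we show that the answer depends on how far the paths of the tree stay from its leaves. Call an internal node *exposed* if it is the root or has a leaf as a child. The *clearance* $c(v)$ of an internal node $v$ is the number of edges between $v$ and the nearest exposed node, in any direction. Let $c(u,v)$ be the smallest clearance on the path from $u$ to $v$, endpoints included, and set

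$$\Phi(T)=\sum_{u,v}8^{\,c(u,v)}. \tag{1}$$

The sum is over all ordered pairs of internal nodes, including those with $u=v$.

We give a deterministic algorithm that finds an optimal ordering in $O(\Phi(T))$ time (Theorem 2.5). It only adds and compares similarities, and it assumes nothing about their values. A node has high clearance only if the tree branches fully for many levels around it, which is rare in random trees. In both standard models of a random dendrogram the expected running time is $O(n^2)$ (Theorem 4.1), the time needed to read the similarity matrix.

We then prove a matching lower bound. For every binary tree $T$, a $(\max,+)$ circuit that computes the optimal value needs $\Omega(\Phi(T))$ gates, even if it is designed for that tree alone (Theorem 3.5). No complexity assumption is used. In this model complete binary trees cost $\Theta(n^2\log n)$, while some trees of height $2\log_2 n+O(1)$ cost $\Theta(n^3)$. On the latter trees, an $O(n^2)$ algorithm of any kind would find maximum weight triangles in quadratic time (Theorem 3.7).

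Section 2 develops the algorithm, and Section 3 proves the lower bounds. Section 4 evaluates $\Phi$ for several families of trees, with the probabilistic calculations deferred to the Appendix. Section 5 lists questions that remain.

### 1.1 Related work

Optimal leaf ordering was introduced to expression analysis in [3], with an $O(n^4)$ algorithm. The cubic algorithm is due to Burkard, Deineko and Woeginger [6], who studied tours constrained by a PQ-tree, and independently to [2]. As described in [2], it spends on the order of $ab(a+b)$ operations at a node whose subtrees have $a$ and $b$ leaves. These quantities add up to $(n^3-n)/3$ on every tree.

Faster methods were known for special shapes. Caterpillar trees correspond to pyramidal tours and take $O(n^2)$ time [8]. Deineko and Tiskin [7] obtained quadratic time for bounded degree double-tree shortcutting, and noted that their method does not improve on [6] for general PQ-trees. Brandes [5] obtained $O(n^2\log n)$ time and $O(n)$ space for trees of height $\log_2 n+O(1)$. We use two ideas from this work: a path can be split at a fixed element, and one can propagate vectors instead of all-pairs tables. Our contribution is a recursion that combines them at every scale. Its nested factorizations resemble those of $\mathcal H^2$-matrices [9].

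Lower bounds for monotone and $(\max,+)$ circuits go back to Schnorr [16] and to Jerrum and Snir [11]. Jukna [12] gives an account, including the cubic bound for triangles. From this literature we take the method of counting the solutions whose derivations share a gate. Korhonen [14] proved bounds that apply to every input graph for the independent set problem, and Kluk and Nederlof [13] treated tours in graphs of bounded pathwidth. We know of no earlier superquadratic lower bound for leaf ordering.

Maximum weight triangle is subcubic equivalent to the $(\min,+)$ matrix product [17]. Alman and Vassilevska Williams [1] recently gave truly subcubic algorithms for both, with exponents slightly below 3 (see also [15]). These algebraic methods are not $(\max,+)$ circuits, and we do not claim that unrestricted ordering algorithms need cubic time. Our reduction from triangles applies to algorithms of every kind.

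## 2 Ordering binary trees

In this section we present the ordering algorithm. We first express $\Phi$ in terms of a nested family of subtrees. We then show that passing from one of these subtrees to the next only doubles the information kept at each leaf.

### 2.1 Problem statement

Let $T$ be a rooted tree with $n\ge2$ leaves in which every internal node has two children, and let $T(v)$ be the subtree rooted at $v$. An *ordering* is a permutation $\pi$ of the leaves in which the leaves of each $T(v)$ are consecutive. Given a real symmetric matrix $S$, we seek an ordering that attains

$$D(T,S)=\max_\pi\sum_{i=1}^{n-1}S(\pi_i,\pi_{i+1}).$$

A sum of distances can be minimized by changing signs. Additions and comparisons take unit time.

A *$j$-core* is a connected component of the set of internal nodes with clearance at least $j$. Its node closest to the root is its *top*. The only 0-core consists of all internal nodes. Two nodes $u,v$ lie in a common $j$-core exactly when $j\le c(u,v)$, so

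$$\Phi(T)\ \le\ \sum_{j\ge0}8^j\sum_{j\text{-cores }K}|K|^2\ \le\ \tfrac87\,\Phi(T). \tag{2}$$

**Lemma 2.1** *At most $n/2^j$ nodes have clearance at least $j$, and there are none unless $2^{j+1}\le n$. Hence $(n-1)^2\le\Phi(T)\le n^3$.*

**Proof:** Call a node large if its subtree has at least $2^j$ leaves. If $c(v)\ge j$, then both children of $v$ are large. The large nodes form a tree, and its lowest nodes have disjoint subtrees, so there are at most $n/2^j$ lowest nodes. The nodes with two large children are fewer than that. Equation 2 now gives $\Phi\le n^2\sum_{2^{j+1}\le n}2^j\le n^3$. The lower bound is immediate from equation 1. ■

In particular, the cores have total size at most $2n$. They can be found, and $\Phi$ evaluated, in $O(n)$ time.

For a connected set $K$ of internal nodes, let $U_K$ be the binary tree formed by these nodes and their children. It has $|K|+1$ leaves.

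**Lemma 2.2** *Let $K$ be a $j$-core. The components of the non-exposed internal nodes of the tree $U_K$ are exactly the $(j+1)$-cores contained in $K$.*

**Proof:** For $j=0$ this is the definition. Let $j\ge1$ and $v\in K$. Then $v$ has three neighbors in $T$, all internal. Clearance changes by at most one along an edge, so $c(v)=j$ exactly when some neighbor of $v$ lies outside $K$. This says that $v$ is the root of $U_K$ or has a leaf of $U_K$ as a child. ■

### 2.2 Factoring the ordering table

All matrix products below are $(\max,+)$ products: $(AB)(i,k)=\max_l\,\bigl(A(i,l)+B(l,k)\bigr)$. The identity matrix $I$ has $0$ on the diagonal and $-\infty$ elsewhere.

We need a more general problem. An *instance with $r$ states* consists of a binary tree $U$, a separate set of $r$ states for each leaf, and a matrix $S$ indexed by all the states. This matrix need not be symmetric. For nodes $w,x$ with disjoint subtrees, let $S_{wx}$ be the block whose rows are the states in the subtree of $w$ and whose columns are those in the subtree of $x$. Set $M_v=I$ if $v$ is a leaf. If $v$ has children $w$ and $x$, set

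$$M_v=\begin{pmatrix}-\infty&M_wS_{wx}M_x\\ M_xS_{xw}M_w&-\infty\end{pmatrix}. \tag{3}$$

For $U=T$ and $r=1$ this is the recurrence of [2, 6]. The entry $M_v(i,l)$ is then the best value of an ordering of $T(v)$ that runs from $i$ to $l$, and $D(T,S)$ is the largest entry of the matrix at the root. We will multiply vectors by these matrices without evaluating equation 3 at every node.

**Lemma 2.3** *Suppose $v$ has a leaf child $b$, and let $x$ be its other child. Then $M_v=L_vR_v$, where*

$$L_v=\begin{pmatrix}I&-\infty\\-\infty&M_xS_{xb}\end{pmatrix},\qquad R_v=\begin{pmatrix}-\infty&S_{bx}M_x\\ I&-\infty\end{pmatrix}.$$

*The inner dimension of this product is $2r$. The factors can be obtained by multiplying $M_x$ with $r$ column vectors and $r$ row vectors.*

**Proof:** Multiplying out gives equation 3 with $M_b=I$. The vectors are the columns of $S_{xb}$ and the rows of $S_{bx}$. ■

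Such a node therefore behaves like a leaf with $2r$ states, however large its subtree is. Let $K'$ be a component of the non-exposed internal nodes of $U$, with top $t$. Each leaf $y$ of $U_{K'}$ is an exposed node of $U$ other than the root, so Lemma 2.3 applies to it. Define an instance with $2r$ states on $U_{K'}$ by setting, for distinct leaves $y,z$ of $U_{K'}$,

$$S'_{yz}=R_yS_{yz}L_z. \tag{4}$$

Let $M'_v$ denote the matrices of this new instance. Let $L$ and $R$ be the block diagonal matrices formed from the $L_y$ and from the $R_y$, as $y$ runs over the leaves of $U_{K'}$.

**Lemma 2.4** $M_t=L\,M'_t\,R$.

**Proof:** For a node $v$ of $U_{K'}$, let $L^{(v)}$ and $R^{(v)}$ consist of the blocks that belong to the subtree of $v$. We show by induction that $M_v=L^{(v)}M'_vR^{(v)}$. At a leaf of $U_{K'}$ this is Lemma 2.3. If $v$ has children $w$ and $x$, then

$$M_wS_{wx}M_x=L^{(w)}M'_w\bigl(R^{(w)}S_{wx}L^{(x)}\bigr)M'_xR^{(x)}=L^{(w)}\bigl(M'_wS'_{wx}M'_x\bigr)R^{(x)}.$$

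The same holds for the other block of equation 3. ■

### 2.3 An $O(\Phi(T))$ algorithm

By Lemma 2.2, repeating this construction assigns to each $j$-core $K$ an instance on $U_K$ with $2^j$ states. The algorithm in Figure 1 builds each instance once and then uses it to answer vector products. At the top of a core it applies equation 3 directly. For example, a row vector $(q_w,q_x)$ is mapped to

$$\bigl(\,((q_xM_x)S_{xw})M_w,\ \ ((q_wM_w)S_{wx})M_x\,\bigr),$$

which takes two vector products at each child. Column vectors are treated symmetrically.

```
Order(T, S) {
    K = the 0-core of T, with one state per leaf and matrix S
    Prepare(K)
    return the largest entry of Multiply(K, root of T, (0,...,0))
}

Prepare(K) {                        // K is a j-core, r = 2^j
    for all v in K except its top, children before parents {
        if v is exposed in U_K
            let b be a leaf child of v in U_K, and x the other child
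            compute L_v and R_v by 2r calls to Multiply(K, x, .)
        if v is the top of a (j+1)-core K'
            compute the matrix of K' from equation 4
            Prepare(K')
    }
}

Multiply(K, v, q) {                 // q M_v for a row q, M_v q for a column q
    if v is a leaf of U_K
        return q
    else if v is the top of K
        use equation 3, calling Multiply twice for each child
    else if v is exposed in U_K
        use M_v = L_v R_v
    else                            // v is the top of a (j+1)-core K'
        use M_v = L M'_v R, with one call to Multiply(K', v, .)
}
```

Figure 1: Computing the optimal value. Factors are applied to the vector one at a time, and $L$ and $R$ are applied block by block.

**Theorem 2.5** *For every binary tree $T$ and every similarity matrix, an optimal ordering can be found in $O(\Phi(T))$ time and $O(\min\{\Phi(T),\,n^2\log n\})$ space.*

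**Proof:** Within a core, Multiply is called only at the top or at a child of an exposed node, so its four cases are exhaustive. Children are prepared before their parents, so every factor is available when it is needed. Lemmas 2.3 and 2.4 then show that the value returned is $D(T,S)$.

Call an invocation of Multiply$(K,\text{top of }K,\cdot)$ a *query* to $K$. We claim that a $j$-core receives at most $2^j$ queries in the whole run. The 0-core receives one. Let $K'$ be a $(j+1)$-core inside the $j$-core $K$, and let $v$ be the parent of its top. If $v$ is the top of $K$, each query to $K$ causes two queries to $K'$. Otherwise $K'$ receives $2\cdot2^j$ queries while $v$ is being factored, and none afterwards. The claim follows by induction.

Now fix a $j$-core $K$, and let $r=2^j$ and $m=|K|+1$. Excluding the work inside deeper cores, there are three costs.

1. There are at most $r$ queries, and each spends $O(r^2m^2)$ time on its products with $S_{wx}$ and $S_{xw}$.
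2. There are $O(rm)$ other calls to Multiply. Each takes $O(r^2m)$ time, because the blocks it uses have $O(r^2m)$ entries in total.
3. If $y$ and $z$ have $m_y$ and $m_z$ leaves of $U_K$ below them, equation 4 takes $O(r^3m_ym_z)$ time. An ordered pair of leaves of $U_K$ is counted in at most one product $m_ym_z$, since its lowest common ancestor determines $K'$, and hence $y$ and $z$.

Each cost totals $O(r^3m^2)=O(8^j|K|^2)$. By equation 2 the running time is $O(\Phi(T))$.

The same accounting shows that the core creates $O(r^2m^2)$ vector and matrix entries, including intermediate ones. Keeping all of them takes $O(\sum_j4^j\sum_K|K|^2)$ space. This is $O(\Phi(T))$, and by Lemma 2.1 it is also $O(n^2\log n)$.

The sequence of operations depends only on $T$, as do the positions of the entries equal to $-\infty$. After deleting those entries, the computation is a circuit of max and plus gates whose only constant is $0$. With each entry we store a pointer to a term that attains its maximum. Following the pointers back from the output reaches a set of entries of $S$. By Lemma 3.1 below, these are the adjacent pairs of an ordering, and their sum is $D(T,S)$. ■

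## 3 Lower bounds

We now show that no pure dynamic program does asymptotically better on any tree. We choose an ordering at random and prove that its derivation is expected to use many gates that few other orderings can share. At the end of the section we turn to unrestricted algorithms.

### 3.1 Problem statement

A *$(\max,+)$ circuit* is an acyclic circuit whose inputs are real constants and the entries $S(i,l)$, one for each unordered pair of leaves. Every other gate takes the maximum or the sum of two earlier gates. The *size* is the number of gates, including inputs. The circuit *solves* $T$ if it outputs $D(T,S)$ for every real symmetric $S$. This is the usual model of pure dynamic programming [12]. It includes our algorithm and the basic algorithm of [2]. It excludes branching on the data, such as the early termination heuristic of [2].

Each gate $g$ *produces* a set $A_g$ of nonnegative integer vectors indexed by pairs of leaves. An entry of $S$ produces its unit vector, and a constant produces the zero vector. A max gate produces the union of the sets of its arguments. A plus gate produces all sums of one vector from each argument. Let $F$ be the set of 0/1 vectors that record the adjacent pairs of the orderings of $T$. The following fact is standard.

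**Lemma 3.1** *The output gate of a circuit that solves $T$ produces exactly $F$.*

**Proof:** Let $A$ be the set it produces. The circuit computes $\max_{a\in A}(\langle a,S\rangle+\kappa_a)$ for some constants $\kappa_a$. Scaling $S$ by a factor that tends to infinity shows that $\max_{a\in A}\langle a,S\rangle=\max_{a\in F}\langle a,S\rangle$ for all $S$. So $A$ and $F$ have the same convex hull. Since $F$ consists of 0/1 vectors, its elements are both the vertices and the only integer points of this hull. Hence $A=F$. ■

### 3.2 Orderings that share a gate

Attach an auxiliary leaf $z_0$ above the root. For an ordering $\pi$, the *links* are the $n-1$ tree paths between adjacent leaves. The two *borders* are the paths from $z_0$ to $\pi_1$ and to $\pi_n$. Links and borders together are called *routes*.

The leaves below an edge are consecutive in $\pi$, so each edge lies on exactly two routes. It follows that three routes pass through each internal node, one for each pair of its edges. The two borders share only the edge at $z_0$.

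Call an edge *inner* if both its ends are internal nodes. The two routes through an inner edge match the two other edges at one end with the two other edges at the opposite end. There are two possible matchings, and we call the one that occurs the *twist* of the edge. Either route alone determines the twist. From now on, probabilities refer to a uniformly random ordering, and $|P|$ is the number of edges of a path $P$.

**Lemma 3.2** *The twists are independent and uniform. A path $P$ with $|P|\ge2$ lies on a route exactly when its $|P|-2$ middle edges have certain prescribed twists.*

**Proof:** An ordering is given by one independent bit per internal node, which says which child comes first. The twist of an edge changes when the bit at either end changes, and it depends on no other bit. Revealing the bits from the root downward proves the first claim.

Exactly one route contains the first two edges of $P$. At each middle edge that this route reaches, exactly one of the two twists makes it continue along $P$. ■

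Fix a circuit that solves $T$. For each ordering $\pi$, fix a derivation of its vector. This is a tree obtained by starting at the output and following one argument of each max gate and both arguments of each plus gate. Delete the subtrees that contribute the zero vector, and suppress nodes with one child. The result is a binary tree $\Delta(\pi)$ whose leaves are the links of $\pi$ and whose branching nodes are labeled by plus gates. We say that $\pi$ *uses* these gates.

No gate labels two branching nodes. They could not be nested, since the circuit is acyclic. If they were disjoint, copying the derivation below one of them to the other would produce an output vector with an entry of at least 2.

If $\pi$ uses $g$, then $g$ divides the links of $\pi$ into three *parts*: those derived by its first argument, those derived by its second argument, and the rest. An edge of $T$ is *cut* by $g$ if it lies on two links from different parts. Let $J(\pi,g)$ be the set of inner edges that are cut.

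**Lemma 3.3** *If $\pi$ and $\pi'$ both use $g$, then they have the same twists on $J(\pi,g)$. Consequently, the size of the circuit is at least*

$$\mathbb E\sum_{g\text{ used by }\pi}2^{|J(\pi,g)|}.$$

**Proof:** The derivation below either argument of $g$ can be replaced by any other derivation at that argument. So we may take each of the three parts from either $\pi$ or $\pi'$, and by Lemma 3.1 the result is the set of links of an ordering.

Let $e\in J(\pi,g)$. At most one border of $\pi'$ passes through $e$, so some link $Q'$ of $\pi'$ does. Say that $Q'$ is in part $k$. One of the two links of $\pi$ through $e$, call it $Q$, is in a part other than $k$. Some ordering therefore contains both $Q$ and $Q'$, so they determine the same twist at $e$.

By Lemma 3.2, the probability that a random ordering uses $g$ is at most $2^{-|J(\pi,g)|}$, for each $\pi$ that uses $g$. Thus every gate contributes at most 1 to the expectation. ■

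### 3.3 An $\Omega(\Phi(T))$ bound for every tree

Fix an ordering $\pi$. Let $\Lambda$ consist of the leaves and the nodes on the borders. For a node or a path $P$, let $\delta(P)$ be its distance from $\Lambda$. Call a path $P$ *good* if it lies on a link, $|P|\ge2$ and $\delta(P)\ge2$.

We will show that each good path is cut by a single gate, together with three further branches that reach $\Lambda$. Each branch fixes about $\delta(P)$ twists. This accounts for the base $8=2^3$ in equation 1.

**Lemma 3.4** *For every ordering $\pi$,*

$$\sum_{P\text{ good}}2^{|P|}\,8^{\delta(P)}\ \le\ 252\sum_{g\text{ used by }\pi}2^{|J(\pi,g)|}.$$

**Proof:** At a node outside $\Lambda$ all three routes are links. A gate cuts 0, 2 or 3 of the edges at this node, according to whether these links lie in one, two or three parts. Call a node $u$ a *fork* of $g$ if $\delta(u)\ge2$ and $g$ cuts all three of its edges.

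*Assigning paths to gates.* Let $P$ be good, with edges $e_1,\dots,e_\ell$ in order, and let $Q$ be the link containing it. Let $Q_i$ be the other link through $e_i$. Two routes never share two adjacent edges, and two tree paths have a connected intersection. So $Q,Q_1,\dots,Q_\ell$ are distinct leaves of $\Delta(\pi)$.

Attach an extra leaf to the root of $\Delta(\pi)$ and regard it as unrooted. The three parts at a branching node are now its three branches. Walk from $Q$ to the first node of the smallest subtree that contains $Q_1,\dots,Q_\ell$. Since $\ell\ge2$, this is a branching node, and we let $g$ be its label. One part contains $Q$ and no $Q_i$, and each of the other two parts contains some $Q_i$.

Hence $g$ cuts every edge of $P$. Moreover, some $Q_i$ and $Q_{i+1}$ lie in different parts, so the node $u$ between $e_i$ and $e_{i+1}$ is a fork. Assign $P$ to the triple $(g,u,Q)$.

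*The total assigned to one triple.* Grow three arms of cut edges away from $u$, stopping each when it first reaches $\Lambda$. This is possible because no node outside $\Lambda$ has exactly one cut edge. Let the first two arms follow $Q$ for as long as its edges are cut. Let $Y$ be the set of edges in the arms, and let $\ell_1,\ell_2,\ell_3$ be their lengths.

A path $P$ assigned to $(g,u,Q)$ lies in the first two arms. It is determined by the numbers $a$ and $b$ of edges that it leaves uncovered on them. We have $|P|=\ell_1+\ell_2-a-b$ and $\delta(P)\le\min(a,b,\ell_3)$. The sum of $2^{-a-b}$ over all pairs with $\min(a,b)=t$ is $3\cdot4^{-t}$. So the paths assigned to the triple contribute at most

$$2^{\ell_1+\ell_2}\sum_{t\ge0}3\cdot4^{-t}\,8^{\min(t,\ell_3)}\ \le\ 7\cdot2^{\ell_1+\ell_2+\ell_3}=7\cdot2^{|Y|}.$$

*The total assigned to one gate.* Suppose $g$ has $\beta\ge1$ forks. All edges of $Y$ are inner, except possibly the last edge of each arm. Every fork other than $u$ has a cut edge outside $Y$. That edge is inner, since the fork is at distance at least 2 from $\Lambda$, and it is counted by at most two forks. Therefore

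$$|J(\pi,g)|\ \ge\ |Y|-3+(\beta-1)/2.$$

The gate occurs in at most $3\beta$ triples. Its total is thus at most $168\,\beta\,2^{-(\beta-1)/2}\,2^{|J(\pi,g)|}$, and $\beta\,2^{-(\beta-1)/2}\le3/2$ for every positive integer $\beta$. ■

**Theorem 3.5** *For every binary tree $T$, the smallest $(\max,+)$ circuit that solves $T$ has size $\Theta(\Phi(T))$. The implied constants do not depend on $T$.*

**Proof:** The upper bound was shown in the proof of Theorem 2.5. For the lower bound, consider a circuit of size $s$ that solves $T$.

For a path $P$ between internal nodes, let $c(P)$ be the smallest clearance on it. Let $\Gamma$ be the sum of $8^{c(P)}$ over all such paths with $|P|\ge2$ and $c(P)\ge3$. Each of these paths lies in $T(t)$ for a grandchild $t$ of the root. Let $w$ be the parent of $t$.

The twist of the edge from the root to $w$ decides whether a border enters $T(t)$. With probability $1/2$ none does. In that case the nearest border node is $w$, and $\delta(P)\ge c(P)-1\ge2$. Independently, by Lemma 3.2, $P$ lies on a route with probability $2^{2-|P|}$. If both events occur, then $P$ is good. Its expected contribution to the left side of Lemma 3.4 is therefore at least

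$$\tfrac12\cdot2^{2-|P|}\cdot2^{|P|}\,8^{c(P)-1}=\tfrac14\,8^{c(P)}.$$

Lemmas 3.3 and 3.4 give $\Gamma\le1008\,s$. Also, every two leaves are adjacent in some ordering, so the circuit reads every entry and $s\ge\binom n2\ge n^2/4$.

It remains to compare $\Phi$ with $\Gamma$. The pairs with $c(u,v)\le3$ contribute at most $512n^2$ to equation 1. Among the other pairs, those at distance at least two contribute at most $2\Gamma$. Each node $u$ is the first member of at most four of the remaining pairs, and in that case $c(u)\ge4$. The path joining the two children of $u$ then has clearance at least $c(u)-1\ge3$, so these pairs contribute at most $32\Gamma$. Altogether $\Phi(T)\le512n^2+34\Gamma=O(s)$. ■

### 3.4 Unrestricted algorithms

A complete subtree can carry the identity of its first leaf to its last leaf. We use this to encode triangles. Label the leaves of a complete binary tree of depth $d\ge1$ by the strings in $\{0,1\}^d$, with the first bit selecting a child of the root. Write $\bar s$ for $s$ with its first bit changed.

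**Lemma 3.6** *For each $s$, exactly one ordering starts at $s$ and changes a single bit at each step. It ends at $\bar s$.*

**Proof:** This is the reflected Gray code. The claim is clear for $d=1$. For $d>1$ write $s=(b,t)$. By induction the first half of the ordering is unique and ends at $(b,\bar t)$. The next leaf must be $(1-b,\bar t)$. By induction the second half is unique and ends at $(1-b,t)$. ■

Take three complete binary trees $A,B,C$, each with $N=2^d$ leaves, and join their roots to a new node $o$. Delete one leaf $z$ of $C$, and root the result at the former neighbor of $z$. Call this tree $T'$. Let $H_d$ be the tree $(z',(z'',T'))$, where $z'$ and $z''$ are two new copies of $z$. It has $n=3N+1$ leaves and height $2d+3$.

**Theorem 3.7** *Given a complete tripartite graph with $N=2^d$ vertices per part and real edge weights, one can construct in $O(N^2)$ time a matrix $S$ such that $D(H_d,S)$ is the maximum weight of a triangle. Detecting a triangle in an unweighted tripartite graph reduces in the same way to ordering $H_d$ with similarities in $\{0,1\}$.*

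**Proof:** Index each part by $\{0,1\}^d$. Let the weights $w_{AB},w_{BC},w_{CA}$ have absolute value at most $W$, and write $a_s,b_s,c_s$ for the leaves of the three trees. Set

$$S(a_{\bar s},b_t)=w_{AB}(s,t),\qquad S(b_{\bar t},c_u)=w_{BC}(t,u),\qquad S(c_{\bar u},a_s)=w_{CA}(u,s).$$

Two leaves of the same tree have similarity 0 if their labels differ in exactly one bit. All other pairs within a tree are *forbidden* and have similarity $-6W-1$. The leaves $z'$ and $z''$ inherit the similarities of $z$, and the pair $z',z''$ is also forbidden.

Every ordering has at most three adjacent pairs from different trees. An ordering with a forbidden pair thus has value less than $-3W$.

In any other ordering, $z'$ and $z''$ are the two ends. Identifying them gives a circular order which, read in a suitable direction, is an ordering of $A$ followed by one of $B$ and one of $C$. Every such circular order arises from an ordering of $H_d$. By Lemma 3.6, those without forbidden pairs correspond to the triples of starting leaves $a_s,b_t,c_u$. The value for such a triple is $w_{AB}(s,t)+w_{BC}(t,u)+w_{CA}(u,s)\ge-3W$. This proves the first claim.

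For an unweighted graph, give similarity 1 to the one-bit pairs and to the pairs that represent edges, and 0 to all others. The optimum is $n-1$ exactly when there is a triangle. ■

The parts can be padded to a power of two by duplicating vertices. So an $O(n^\gamma)$ ordering algorithm for all binary trees, with $\gamma\ge2$, solves both triangle problems in $O(N^\gamma)$ time. To our knowledge no quadratic algorithm is known for either.

## 4 Results for specific trees

Table 1 lists values of $\Phi$. Up to constants, each entry describes both the running time of our algorithm and the size of the best circuit.

| Tree | $\Phi(T)$ |
|---|---|
| Yule random tree | $\Theta(n^2)$ in expectation |
| Uniform random tree | $\Theta(n^2)$ in expectation |
| Bounded clearance, including caterpillars | $\Theta(n^2)$ |
| Complete binary tree | $\Theta(n^2\log n)$ |
| Any tree of height $h$ | $O(2^h\,n\log n)$ |
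| Worst case | $\Theta(n^3)$ |

Table 1: The cost of optimal leaf ordering for several families of binary trees.

**Random trees:** In the *Yule model*, the root divides the $n$ leaves into groups of sizes $i$ and $n-i$, with $i$ uniform in $\{1,\dots,n-1\}$, and the two subtrees are generated independently in the same way. The same distribution of shapes arises from repeatedly merging two random clusters [10]. In the *uniform model*, all ordered binary trees with $n$ leaves are equally likely.

**Theorem 4.1** *In both models $\mathbb E\,\Phi(T)=O(n^2)$. Hence an optimal ordering is found in $O(n^2)$ expected time and space, even if $S$ is an arbitrary function of $T$.*

The proof is in the Appendix. The time bound is optimal for all algorithms, since raising any unread similarity far enough changes the optimum.

**Balanced trees:** In a tree of height $h$, the nodes of a $j$-core have depths between $j$ and $h-1-j$. The core therefore has fewer than $2^{h-2j}$ nodes. By Lemma 2.1, level $j$ contributes at most $8^j\cdot2^{h-2j}\cdot n/2^j=2^hn$ to equation 2, and there are at most $\log_2n$ levels.

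In the complete tree with $n=2^h$ leaves, for each $j<h/2$ there are $2^j$ cores, each with $2^{h-2j}-1$ nodes. Each of these levels contributes $\Theta(n^2)$. So no $(\max,+)$ circuit can remove the logarithmic factor from Brandes's bound [5].

**Hardest trees:** In $H_d$ the node $o$ has clearance $d$, so $\Phi(H_d)\ge8^d=((n-1)/3)^3$. Adding leaves above the root does not change this clearance, which gives examples for all large $n$. The basic algorithm of [2, 6] is thus optimal in the worst case among $(\max,+)$ circuits, up to a constant factor.

**Trees produced by clustering:** The problem does not become easier if $S$ must be a correlation matrix of unrestricted rank and $T$ must be its average linkage tree. Given any $T$ and $S$, choose $\lambda>2\max|S(i,l)|$. Add to each $S(i,l)$ the depth of the lowest common ancestor of $i$ and $l$, multiplied by $\lambda$. Every ordering has exactly one adjacent pair for each such ancestor, so all values shift by the same amount.

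Average linkage now always merges two clusters whose common ancestor is as deep as possible. Such clusters are siblings, so it builds $T$. Finally, divide the entries by a large number and put ones on the diagonal. The result is diagonally dominant, and hence a correlation matrix. Its tree and its optimal orderings are unchanged.

## 5 Summary and future work

We have determined, up to a constant factor, the cost of optimal leaf ordering by pure dynamic programming on every binary tree. The gap noted in [2] disappears for Yule and uniform random trees, where exact ordering takes quadratic expected time. On the hardest trees pure dynamic programming needs cubic time, and any faster method gives an equally fast algorithm for maximum weight triangle.

Several questions remain. Our theorems concern binary trees, and it would be interesting to find the parameter that plays the role of $\Phi$ for the $k$-ary trees of [2]. Our worst case space bound exceeds theirs by a logarithmic factor, which may be avoidable. Finally, we have not measured $\Phi$ on real expression data. It can be computed in linear time from the tree alone, so such a measurement is easy to make.

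## 6 Appendix

Here we prove Theorem 4.1. Let $p(v)$ be the distance from $v$ to the nearest leaf of $T(v)$. Distances of this kind have been studied for random search trees [4], but we need second moments and derive our bounds directly. Set

$$Z=\sum_{v\text{ internal}}8^{p(v)/2}.$$

Since $c(v)\le p(v)$, we have $c(u,v)\le(p(u)+p(v))/2$, and so $\Phi(T)\le Z^2$. The following two lemmas therefore suffice.

**Lemma 6.1** *In the Yule model, $\mathbb E\,Z^2=O(n^2)$.*

**Proof:** Let $q_n$ be the expectation of $8^{p(\text{root})}$ in a tree with $n$ leaves, and let $i$ be the size of the first subtree. Descending into the smaller subtree gives $q_n\le8\,\mathbb E\,q_{\min(i,n-i)}$. As $n\to\infty$,

$$\mathbb E\left(\frac{\min(i,n-i)}{n}\right)^{7/4}\longrightarrow\ \frac{1}{2^{7/4}\cdot\frac{11}{4}}<\frac19.$$

The left side is thus at most $1/8$ for all large $n$. Choosing $C$ to cover the remaining values of $n$, induction gives $q_n\le C^2n^{7/4}$.

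Let $\theta=7/8$ and $a_n=(\mathbb E\,Z^2)^{1/2}$. We show by induction that $a_n\le B(n-n^\theta)$ for a constant $B$. The base case is $a_1=0$. For $n\ge2$ put

$$X=n-n^\theta,\qquad G=i^\theta+(n-i)^\theta-n^\theta,$$

so that $0\le G\le X$. With probability at least $1/2$ we have $n/4\le i\le3n/4$. By concavity, $\mathbb E\,G\ge\eta\,n^\theta$, where $\eta=\frac12\bigl((1/4)^\theta+(3/4)^\theta-1\bigr)>0$. Also

$$\mathbb E(X-G)^2\le X(X-\mathbb E\,G)\le\bigl(X-\tfrac12\mathbb E\,G\bigr)^2.$$

The variable $Z$ is the term of the root plus the corresponding sums for the two subtrees. By the induction hypothesis, $a_i+a_{n-i}\le B(X-G)$. Apply Minkowski's inequality, first to separate the root and then to the two subtrees conditionally on $i$. This gives

$$a_n\le\sqrt{q_n}+\bigl(\mathbb E(a_i+a_{n-i})^2\bigr)^{1/2}\le Cn^\theta+B\bigl(X-\tfrac12\eta\,n^\theta\bigr).$$

For $B=2C/\eta$ the right side equals $BX$. ■

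**Lemma 6.2** *In the uniform model, $\mathbb E\,Z^2=O(n^2)$.*

**Proof:** Let $N_j$ be the number of nodes with $p(v)\ge j$. By the Cauchy–Schwarz inequality, $Z^2\le n\sum_{j\ge1}8^jN_j$.

Let $f(x)=x+f(x)^2$ be the generating function of ordered binary trees by number of leaves. A node has $p(v)\ge j$ exactly when its subtree is a complete tree of depth $j$ whose $k=2^j$ leaves have been replaced by arbitrary trees. The rest of the tree is counted by $f'(x)$. By Lagrange inversion, the sum of $N_j$ over all trees with $n$ leaves is

$$[x^n]\,f'(x)f(x)^k=\frac{n+1}{k+1}\,[x^{n+1}]\,f(x)^{k+1}=\binom{2n-k}{n}$$

for $k\le n$, and it is zero otherwise.

Increasing $k$ by one multiplies this binomial coefficient by $(n-k)/(2n-k)\le1/2$. The case $k=2$ corresponds to $N_1=n-1$. Hence $\mathbb E\,N_j\le n\,2^{2-2^j}$, and

$$\mathbb E\,Z^2\le n^2\sum_{j\ge1}8^j\,2^{2-2^j}=O(n^2).\qquad■$$
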